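# A short proof of the optimal local approximation ratio for max-min linear programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Floréen, Kaasinen, Kaski, and Suomela proved that a constant-time distributed algorithm can approximate max-min LPs within factor $\Delta_I(1-1/\Delta_K)+\epsilon$, where $\Delta_I$ and $\Delta_K$ bound the number of variables in a constraint and in an objective. We give a short proof of their theorem. Every agent solves the LP that it sees around itself and proposes the resulting values to nearby agents. The output is formed from the largest and the smallest proposals. The analysis applies directly to the given instance and consists of adding up linear inequalities.

## 1. Introduction

Given nonnegative matrices $A$ and $C$, with rows $\mathbf a_i$ ($i\in I$) and $\mathbf c_k$ ($k\in K$), the *max-min linear program* (max-min LP) asks us to

$$
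\text{maximise }\ \min_{k\in K}\mathbf c_k\mathbf x
\qquad\text{subject to }\ A\mathbf x\le\mathbf 1,\quad \mathbf x\ge\mathbf 0. \tag{1}
$$

We consider sparse instances, with at most $\Delta_I$ nonzero entries in each $\mathbf a_i$ and at most $\Delta_K$ in each $\mathbf c_k$. The variables and the rows form a network in which each row is linked to the variables that occur in it. A *local algorithm* must fix all variables after a constant number of communication rounds, however large the network is.

### 1.1. Prior work

The safe algorithm of Papadimitriou and Yannakakis [9] approximates (1) within factor $\Delta_I$; see [7]. The following lower bound limits how far this can be improved. We quote it only for context.

**Theorem 1** (Floréen et al. [5]). *Let $\Delta_I,\Delta_K\ge2$. Even with unique node identifiers, no local algorithm approximates max-min LPs within factor $\Delta_I(1-1/\Delta_K)$.*

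The same paper comes within any $\epsilon>0$ of this bound when each variable occurs in exactly one constraint and one objective. Floréen, Kaasinen, Kaski, and Suomela [6] settled the general case. Their proof applies five transformations to the instance, solves a recursion on alternating trees, and smooths the resulting bounds. It then runs a second recursion, which is analysed by dividing an infinite tree into layers.

The theorem also appears, with its min-max counterpart, in the journal article [4]. Our comparisons refer to the text of the arXiv version of [6].

### 1.2. Contribution

We give a new proof of the upper bound, in the full quantitative form obtained in [6].

**Theorem 2.** *For each integer $R\ge2$ there is a deterministic local algorithm with local horizon $4R$ that, for all $\Delta_I,\Delta_K\ge2$, approximates max-min LPs within factor*

$$
\Delta_I\Bigl(1-\frac1{\Delta_K}\Bigr)\frac{R}{R-1}.
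$$

*In particular, the ratio $\Delta_I(1-1/\Delta_K)+\epsilon$ is achievable for every $\epsilon>0$.*

As in [6], the algorithm uses only port numbering and is not told $\Delta_I$ or $\Delta_K$. There is no bound on the coefficients or on the number of rows in which a variable occurs.

The proof is self-contained. It needs neither the five transformations nor the recursions, smoothing, and layers. In exchange, each agent solves a finite LP, where [6] can make do with a binary search. The model places no restriction on such local computation.

### 1.3. Definitions

We keep the notation of [6]. The finite communication graph $\mathcal G$ has three kinds of nodes: *agents* $v\in V$, one for each variable $x_v$, *constraints* $i\in I$, and *objectives* $k\in K$. It contains the edge $\{v,i\}$ when $a_{iv}>0$ and the edge $\{v,k\}$ when $c_{kv}>0$. We write $V_j$ for the set of agents adjacent to $j\in I\cup K$, and $I_v$ and $K_v$ for the sets of constraints and objectives adjacent to $v$.

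Nodes have no identifiers, but each node numbers its incident edges; this is *port numbering* [1]. An agent initially knows which of its edges lead to constraints and which to objectives, together with their coefficients. An algorithm has *local horizon* $D$ if each output $x_v$ is determined after $D$ synchronous rounds. It approximates (1) within factor $\alpha$ if $\mathbf x$ is feasible and $\mathbf c_k\mathbf x\ge\omega^*/\alpha$ for all $k\in K$, where $\omega^*$ is the optimum.

Following [6], we assume that all sets $V_j$, $I_v$, and $K_v$ are nonempty. The remaining cases are trivial. An agent without constraints takes the value $+\infty$ and is removed along with its objectives. An agent then left without objectives takes the value $0$ and is removed. Finally, empty rows are dropped; if an objective is empty, every feasible solution is optimal.

### 1.4. Overview of the algorithm

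In §2, each agent solves a local LP and sends the values it finds to the agents concerned, as *proposals*. Different local solutions may disagree completely. In §3, each agent therefore keeps only its largest and smallest proposal from within each distance $d$.

These extremes are related across every row. The largest proposal to $v$ comes from a solution that also makes proposals to the agents sharing a row with $v$, one step further away. Hence a constraint holds if one of its agents takes its largest proposal and the others take their smallest. Symmetrically, an objective reaches $\omega^*$ if one of its agents takes its smallest proposal and the others take their largest. In §4 we add up these inequalities over the agents of a row, and average over $d$ to absorb the extra step.

Several ingredients come from earlier work. Averaging optimal solutions of local LPs is the method of [7], and [5] applies it to unfolded graphs. Summing large and small values over all depths is an idea of [6], derived there from the shifting strategy [2, 8]. Lemma 4 below parallels the recursion that defines the values $g^\pm$ in [6], and Lemma 5 parallels the counting in §3.2 and §5.2 of that paper. Taking the midpoint of the extreme values received is familiar from approximate consensus; see, for example, [3]. The new observation is that the extremes of *arbitrary* local optima already satisfy the required inequalities, in any instance.

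## 2. Port numbering and unfolding

Without identifiers, an agent cannot tell whether two walks end at the same node. We therefore give each walk its own variable, a finite form of unfolding [1, 5].

A *walk with $d$ steps* is a sequence $p=(v_0,j_1,v_1,\dots,j_d,v_d)$ in which each $j_t$ is a constraint or an objective, and $v_{t-1}$ and $v_t$ are distinct agents of $V_{j_t}$. All other repetitions are allowed, and so is $d=0$. We write $(p,j,w)$ for the walk $p$ extended by one step, through $j$ to $w$.

Fix $R\ge2$. The *local LP* of an agent $z$ has a variable $\omega$ and a variable $y_p\ge0$ for each walk $p$ that starts at $z$ and has at most $R$ steps. It maximises $\omega$ subject to the following inequalities, for every such walk $p$ with fewer than $R$ steps, where $v$ denotes the last agent of $p$:

$$
a_{iv}y_p+\sum_{w\in V_i\setminus\{v\}}a_{iw}\,y_{(p,i,w)}\le1\qquad\text{for all } i\in I_v, \tag{2}
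$$

$$
c_{kv}y_p+\sum_{w\in V_k\setminus\{v\}}c_{kw}\,y_{(p,k,w)}\ge\omega\qquad\text{for all } k\in K_v. \tag{3}
$$

**Lemma 3.** *Every local LP has an optimal solution, and its value is at least $\omega^*$.*

*Proof.* Let $\mathbf x^*$ be an optimal solution of (1). Setting $\omega=\omega^*$, and $y_p=x^*_v$ whenever $p$ ends at $v$, satisfies (2) and (3). It remains to see that the LP is bounded. Since $R\ge2$, inequality (2) bounds $y_p$ for every walk $p$ with at most one step. Inequality (3) for the walk $(z)$ then bounds $\omega$. ∎

## 3. Local approximation algorithm

Each agent $z$ computes an optimal solution of its local LP and sends each value $y_p$ along the walk $p$. From now on, $y_p$ denotes this value; there is no ambiguity, because $p$ determines its first agent $z$.

For $v\in V$ and $d=0,1,\dots,R$, define the set of proposals and its extremes by

$$
P_v^d=\{\,y_p : p \text{ ends at } v \text{ and has at most } d \text{ steps}\,\},
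\qquad u_v^d=\max P_v^d,\qquad \ell_v^d=\min P_v^d .
$$

Let $\delta_i=\max(2,|V_i|)$ for $i\in I$, and let $\delta_v=\max_{i\in I_v}\delta_i$. The output of agent $v$ is

$$
x_v=\frac{s_v}{R\,\delta_v},\qquad\text{where}\qquad s_v=\sum_{d=0}^{R-1}\bigl(u_v^d+\ell_v^{d+1}\bigr). \tag{4}
$$

Port numbers suffice to run this algorithm. A walk from $z$ is named by its sequence of outgoing ports, and the condition $v_{t-1}\ne v_t$ says that it enters and leaves $j_t$ through different ports. Thus $z$ can write down its local LP after $2R$ rounds. Any optimal solution will do; to be deterministic, $z$ orders the walks by their names and takes the lexicographically least optimum. The proposals, each tagged with its port sequence, are delivered in another $2R$ rounds. The local horizon is therefore $4R$.

## 4. Analysis

Write $\mathbf u^d$, $\boldsymbol\ell^d$, and $\mathbf s$ for the vectors, indexed by $V$, defined in §3. The set $P_v^0$ has the single element $y_{(v)}$, which belongs to every $P_v^d$. Hence

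$$
\mathbf 0\le\boldsymbol\ell^{d}\le\boldsymbol\ell^0=\mathbf u^0\le\mathbf u^{e}\qquad\text{for all } 0\le d,e\le R. \tag{5}
$$

### 4.1. Extreme proposals

**Lemma 4.** *For all $0\le d<R$, $v\in V$, $i\in I_v$, and $k\in K_v$,*

$$
a_{iv}u_v^d+\sum_{w\in V_i\setminus\{v\}}a_{iw}\ell_w^{d+1}\le1, \tag{6}
$$

$$
c_{kv}\ell_v^d+\sum_{w\in V_k\setminus\{v\}}c_{kw}u_w^{d+1}\ge\omega^*. \tag{7}
$$

*Proof.* Let $p$ be a walk that ends at $v$ and has at most $d$ steps. Any extension $(p,j,w)$ ends at $w$ and has at most $d+1$ steps, so

$$
\ell_w^{d+1}\le y_{(p,j,w)}\le u_w^{d+1}.
$$

If we choose $p$ with $y_p=u_v^d$, then (2) gives (6). If we choose $p$ with $y_p=\ell_v^d$, then (3) and Lemma 3 give (7). ∎

### 4.2. Summing over a row

**Lemma 5.** *For all $0\le d<R$, $i\in I$, and $k\in K$,*

$$
\mathbf a_i\bigl(\mathbf u^d+\boldsymbol\ell^{d+1}\bigr)\le\delta_i
\qquad\text{and}\qquad
\mathbf c_k\bigl(\boldsymbol\ell^d+\mathbf u^{d+1}\bigr)\ge\frac{\Delta_K}{\Delta_K-1}\,\omega^*.
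$$

*Proof.* For the first claim, put $\mathbf u=\mathbf u^d$ and $\boldsymbol\ell=\boldsymbol\ell^{d+1}$. By (5) and (6),

$$
0\le a_{iv}(u_v-\ell_v)\le1-\mathbf a_i\boldsymbol\ell\qquad\text{for all } v\in V_i.
$$

There are at most $\delta_i$ agents in $V_i$, so summing gives $\mathbf a_i(\mathbf u-\boldsymbol\ell)\le\delta_i(1-\mathbf a_i\boldsymbol\ell)$. Since $\delta_i\ge2$,

$$
\mathbf a_i(\mathbf u+\boldsymbol\ell)\le\mathbf a_i\mathbf u+(\delta_i-1)\,\mathbf a_i\boldsymbol\ell\le\delta_i .
$$

For the second claim, put $\mathbf u=\mathbf u^{d+1}$ and $\boldsymbol\ell=\boldsymbol\ell^{d}$. By (5) and (7),

$$
0\le c_{kv}(u_v-\ell_v)\le\mathbf c_k\mathbf u-\omega^*\qquad\text{for all } v\in V_k.
$$

There are at most $\Delta_K$ agents in $V_k$, so summing gives $\mathbf c_k(\mathbf u-\boldsymbol\ell)\le\Delta_K(\mathbf c_k\mathbf u-\omega^*)$. Since $\Delta_K\ge2$,

$$
\Delta_K\,\omega^*\le(\Delta_K-1)\,\mathbf c_k\mathbf u+\mathbf c_k\boldsymbol\ell\le(\Delta_K-1)\,\mathbf c_k(\mathbf u+\boldsymbol\ell). \qquad ∎
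$$

### 4.3. Completing the analysis

*Feasibility.* The output is nonnegative by (5). Let $i\in I$. Every $v\in V_i$ has $\delta_v\ge\delta_i$, so (4) and Lemma 5 give

$$
\mathbf a_i\mathbf x\le\frac1{R\,\delta_i}\sum_{d=0}^{R-1}\mathbf a_i\bigl(\mathbf u^d+\boldsymbol\ell^{d+1}\bigr)\le1.
$$

*Objectives.* Using $\mathbf u^0=\boldsymbol\ell^0$, we pair the terms of (4) the other way:

$$
\mathbf s=\sum_{d=0}^{R-2}\bigl(\boldsymbol\ell^d+\mathbf u^{d+1}\bigr)+\boldsymbol\ell^{R-1}+\boldsymbol\ell^{R}.
$$

The last two terms are nonnegative, and $\delta_v\le\Delta_I$ for every agent $v$. By Lemma 5, every $k\in K$ therefore satisfies

$$
\mathbf c_k\mathbf x\ge\frac{\mathbf c_k\mathbf s}{R\,\Delta_I}\ge\frac{R-1}{R}\cdot\frac{\omega^*}{\Delta_I(1-1/\Delta_K)}.
$$

This is the ratio stated in Theorem 2. It is at most $\Delta_I(1-1/\Delta_K)+\epsilon$ as soon as $R\ge1+\Delta_I/\epsilon$, which completes the proof. ∎
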